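\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathbf{Y}}

\begin{document}

\title[Variance bounds for Gini and poverty variations]{On sharp variance lower bounds for variations of the Gini index and poverty indices under Gaussian copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines by how much any estimator can improve on the empirical variations of the Gini index and of poverty indices, whose joint limit law was given by Mergane, Lo and Kpanzou (2016). We assume that the incomes at $T$ dates have a Gaussian copula, with known or unknown parameter, and unknown continuous margins with finite variances. With two dates, the asymptotic variance can be divided by at most $3$. In general, prescribe the signs of the partial correlations by a connected signed graph. The sharp factor is then $2T-1$ if no cycle has an odd number of negative edges, and is infinite otherwise. For the variation of the Gini index between the first and the last date, with an unchanged Lorenz curve and nonnegative AR(1) dependence, the sharp factor is $1.117\ldots$ for two dates and $(0.638\ldots)\sqrt{T}+O(1)$ for $T$ dates. Bounded incomes suffice to approach all these constants, and an explicit estimator attains the lower bound.
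\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}\label{sec1}

We study how accurately the variations of the Gini index and of a poverty index can be estimated from a panel of households. The empirical indices use each date separately. Our purpose is to find the largest gain that can come from using the dates together, when the mobility of households between income ranks follows a Gaussian copula.

\medskip

\noindent We first review earlier work. For the Gini index at one date, see Davidson \cite{dav}. For two dates and bounded incomes, Mergane, Lo and Kpanzou \cite{mlk} obtained the joint Gaussian limit of the empirical variations of a poverty index $J$ and of the Gini index $GI$. They deduced the limit law for the ratio of these variations, and expressed the variances through the copula of the two incomes. Dufour and He \cite{dh} treat many more indices, and overlapping samples. These works use the empirical margins, which are efficient when the copula is unrestricted.

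\medskip

\noindent A model for the copula changes the situation. Segers, van den Akker and Werker \cite{saw08} showed that the empirical margins are in general inefficient when the copula is known. Chen, Fan and Tsyrennikov \cite{cft} built efficient sieve estimators for a parametric copula and smooth marginal densities. The efficient variance is then characterized by a variational problem or by coupled Sturm--Liouville equations (see \cite[Section 4.7]{bkrw}). For Gaussian copulas, explicit bounds for the \emph{copula parameter} are due to Klaassen and Wellner \cite{kw}, Hoff, Niu and Wellner \cite{hnw}, and Segers, van den Akker and Werker \cite{saw14}. So it is known that the variances of \cite{mlk} can be reduced. To our knowledge, no sharp limit to this reduction, valid for all margins, has been published.

\medskip

\noindent To be specific, let $X_1,\dots,X_T$ be the positive incomes of a household at $T\geq 2$ dates. Their \textit{cdf}'s $F_1,\dots,F_T$ are continuous and have finite second moments. We observe $n$ independent households, and $T$ is fixed. Consider functionals
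\begin{equation}\label{elem}
\Lambda(F)=\int c(F(x))\,q(x)\,dF(x),
\end{equation}
where $c\in C^1[0,1]$ and $q$ is monotone with $|q(x)|\le C(1+x)$. An \emph{index} $\theta$ is a function of finitely many such functionals of $F_1,\dots,F_T$, continuously differentiable near their true values. The empirical index $\theta_n$ is obtained by inserting the empirical \textit{cdf}'s.

\medskip

\noindent The Gini index is $GI=2A/\mu-1$, with $A=\int xF\,dF$ and $\mu=\int x\,dF$. A \emph{poverty index} $J$ is an index of one margin whose functions $q$ vanish above a poverty line $Z$, where $0<F_i(Z)<1$. This covers the Foster--Greer--Thorbecke, Sen and Shorrocks indices, and the Kakwani indices of integer order. For two dates $s<t$, the parameters of \cite{mlk} are the indices
\[
\Delta J=J(F_t)-J(F_s),\qquad \Delta GI=GI(F_t)-GI(F_s),\qquad R=\frac{\Delta J}{\Delta GI},
\]
the last one when $\Delta GI\neq0$. Let $\sigma^2$ be the asymptotic variance of $\theta_n$, and let $\sigma_*^2$ be the smallest asymptotic variance of a regular estimator in the Gaussian copula model. When $\sigma>0$, we call $\sigma^2/\sigma_*^2$ the \emph{gain}.

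\medskip

\noindent The main result, Theorem \ref{main}, gives the supremum of the gain for every connected sign pattern of the partial correlations of the copula. It is $2T-1$ if every cycle of the pattern has an even number of negative edges, and $+\infty$ otherwise. The first case includes all Markov and all totally positive Gaussian copulas. In both cases the supremum is approached by $\Delta GI$ and by $R$, with bounded incomes. In particular, under a Gaussian copula, the two-date variances of \cite{mlk} can be divided by at most $3$, and this constant is sharp.

\medskip

\noindent The gain is smaller when growth leaves the Lorenz curve unchanged. For nonnegative AR(1) dependence and the variation of $GI$ from the first to the last date, Theorem \ref{neutral} gives the sharp constant $1.117\ldots$ when $T=2$, and $(0.638\ldots)\sqrt T+O(1)$ in general.

\medskip

\noindent The plan is the following. Section \ref{sec2} computes $\sigma_*^2$ and gives an estimator that attains it. That section uses standard tools: the tangent space described in \cite{kw,saw14}, Hermite expansions, and a one-step correction. The sharp constants are proved in Sections \ref{sec3} and \ref{sec4}. Section \ref{sec5} discusses their scope.

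\subsection{Notations and Probability Space} $ $

\medskip

\noindent\textbf{Univariate frame}. Let $\Phi$ be the standard normal \textit{cdf} and $h_0,h_1,\dots$ the orthonormal Hermite polynomials. We recall that
\[
h_k'=\sqrt k\,h_{k-1},\qquad e^{\nu y-\nu^2/2}=\sum_{k\ge0}\frac{\nu^k}{\sqrt{k!}}\,h_k(y).
\]
The polynomials and $C_c^\infty(\mathbb R)$ are both dense in the Sobolev space with squared norm $\int(v^2+v'^2)\,d\Phi$. See \cite{jan} for the Gaussian background.

\medskip

\noindent\textbf{Multivariate frame}. Put $Y_i=\Phi^{-1}(F_i(X_i))$. Throughout the paper we assume
\[
Y=(Y_1,\dots,Y_T)^\top\sim\mathcal N(0,\Gamma),
\]
where $\Gamma=(r_{ij})$ is a positive definite correlation matrix. We set $\Omega=\Gamma^{-1}$ and $\omega_{ij}=-\Omega_{ij}$ for $i\ne j$. The copy of $Y$ attached to household $j$ is $\Y_j=(Y_{1j},\dots,Y_{Tj})^\top$. The margins are unknown. The matrix $\Gamma$ is either known or entirely unknown, and \emph{every theorem covers both cases}.

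\medskip

\noindent We write $\circ$ for the entrywise product, $\Gamma^{\circ k}=(r_{ij}^k)$ with $0^0=1$, and $\preceq$ for the order of quadratic forms. The vectors $e_i$ form the canonical basis, $\one=\sum e_i$, and $\|\cdot\|$ is the $L^2$ norm.

\medskip

\noindent Let $\mathcal H_k$ be the space of polynomials in $Y$ of degree at most $k$ that are orthogonal to all polynomials of lower degree. The vector $H_k=(h_k(Y_i))_{i\le T}$ has its components in $\mathcal H_k$, and
\begin{equation}\label{mehler}
\E H_kH_m^\top=\delta_{km}\Gamma^{\circ k}.
\end{equation}
Finally, for a positive definite $M$ and $d\neq0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
(d^\top M^{-1}d)^{-1}=\min\{a^\top Ma:\ d^\top a=1\}.
\end{equation}

\section{The smallest asymptotic variance of an index}\label{sec2}

\noindent For a functional (\ref{elem}), put $\ell=q\circ F^{-1}$ and
\begin{equation}\label{lam}
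\lambda(u)=c(u)\ell(u)+\int_u^1c'(v)\ell(v)\,dv .
\end{equation}
The two terms correspond to the empirical process and to the residual process of \cite{mlk}. Center the functions $\lambda\circ\Phi$, multiply them by the corresponding partial derivatives of $\theta$, and group them by date. This defines centered functions $\psi_i\in L^2(\Phi)$. We set
\[
\psi(Y)=\sum_{i=1}^T\psi_i(Y_i)=\sum_{k\ge1}a_k^\top H_k,\qquad a_k\in\mathbb R^T .
\]
For the Gini index of one margin, with $x=F^{-1}(\Phi(y))$, Formula (\ref{lam}) gives the function
\begin{equation}\label{gini}
\phi(y)=\frac{1-GI}{\mu}(x-\mu)+\zeta(x),\qquad \zeta(x)=\frac2\mu\E(X-x)^+-2\,GI .
\end{equation}
Note that $|\zeta|\le2$ and $GI<1$. The first lemma collects classical facts.

\begin{lemma}\label{rep}
\textup{(a)} $\sqrt n(\theta_n-\theta)=n^{-1/2}\sum_j\psi(\Y_j)+o_P(1)$. Hence
\begin{equation}\label{sig}
\sigma^2=\sum_{k\ge1}a_k^\top\Gamma^{\circ k}a_k .
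\end{equation}
\textup{(b)} Suppose that $F_{i,\eta}$ has density $1+\eta b_i(Y_i)+O(\eta^2)$ with respect to $F_i$, with $b_i$ bounded and a uniform remainder. Then $d\theta/d\eta=\sum_i\E\psi_i(Y_i)b_i(Y_i)$ at $\eta=0$.

\noindent\textup{(c)} The functions $\hat\psi_i$ computed from the empirical margins satisfy $\|\hat\psi_i-\psi_i\|\to0$ in probability.
\end{lemma}

\begin{proof}
By the chain rule and the delta method, it is enough to treat one functional (\ref{elem}).

(a) Let $U_1,\dots,U_n$ be the values of $F$ at the observations, and $\mathbb U_n$ their empirical \textit{cdf}. Since $c'$ is uniformly continuous and $\sup_u|\mathbb U_n(u)-u|=O_P(n^{-1/2})$, the empirical functional equals
\[
\frac1n\sum_j(c\ell)(U_j)+\frac1{n^2}\sum_{j,l}(c'\ell)(U_j)\big(1_{(U_l\le U_j)}-U_j\big)+o_P(n^{-1/2}).
\]
The diagonal of the double sum contributes $O_P(1/n)$. The rest is a centered $U$-statistic with a square integrable kernel. Its Hoeffding projection is given by the second term of (\ref{lam}), centered.

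(b) Write $b$ as a function of $u=\Phi(y)$. By dominated convergence and Fubini's theorem, the derivative is
\[
\int_0^1\ell(u)\Big(c(u)b(u)+c'(u)\int_0^ub\Big)du=\int_0^1\lambda b .
\]
Centering $\lambda$ has no effect, because $\int_0^1 b=0$.

(c) Let $\hat\ell$ be $q$ composed with the empirical quantile function. As $F^{-1}$ is strictly increasing and $q$ has at most countably many jumps, almost surely $\hat\ell\to\ell$ almost everywhere. The law of large numbers gives $\|\hat\ell\|\to\|\ell\|$, so $\hat\ell\to\ell$ in $L^2$. Finally, $\ell\mapsto\lambda$ is a bounded linear map on $L^2(0,1)$.
\end{proof}

\noindent Let $v_1,\dots,v_T$ be smooth functions of one variable whose derivatives have polynomial growth. Define
\[
Dv=\sum_i\big(v_i(Y_i)(\Omega Y)_i-v_i'(Y_i)\big).
\]
For $k\ge1$, let $S_k$ be the vector with components $k^{-1/2}D(h_{k-1}e_i)$, and put
\begin{equation}\label{Mk}
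M_k=\frac1k\Big(\Omega\circ\Gamma^{\circ(k-1)}+(k-1)I\Big),\qquad W_k=H_k-M_k^{-1}S_k .
\end{equation}
We have $M_1=\Omega$ and $W_1=0$. Schur's product theorem gives $M_k\succeq I/2$ for $k\ge2$. The matrix $2M_2$ already occurs in \cite{saw14}.

\begin{lemma}\label{herm}
The components of $S_k$ belong to $\mathcal H_k$, and
\[
\E S_kH_m^\top=\delta_{km}I,\qquad \E S_kS_m^\top=\delta_{km}M_k .
\]
Moreover, $\E W_kW_k^\top=\Gamma^{\circ k}-M_k^{-1}$, and $\E(\partial_iW_k\mid Y_i)=0$ for every $i$.
\end{lemma}

\begin{proof}
For smooth $f$ with derivatives of polynomial growth, integration by parts gives
\begin{equation}\label{ibp}
\E(f(Y)\,Dv)=\sum_i\E\big(v_i(Y_i)\,\partial_if(Y)\big).
\end{equation}
Taking for $f$ a polynomial of degree less than $k$, and then $f=h_m(Y_j)$, proves the first two claims. Now take $f=Dw$, for which
\[
\partial_if=\sum_j\Omega_{ij}w_j(Y_j)+w_i'(Y_i)(\Omega Y)_i-w_i''(Y_i).
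\]
A second integration by parts, applied to the middle term, yields
\begin{equation}\label{energy}
\E(Dv\,Dw)=\sum_{i,j}\Omega_{ij}\E\,v_i(Y_i)w_j(Y_j)+\sum_i\E\,v_i'(Y_i)w_i'(Y_i).
\end{equation}
With (\ref{mehler}), this gives $\E S_kS_m^\top$, and hence the covariance of $W_k$. It also follows that $\E W_kS_m^\top=0$ for all $m$. By (\ref{ibp}), $\partial_iW_k$ is therefore orthogonal to every $h_{m-1}(Y_i)$, which is the last claim.
\end{proof}

\noindent Put $V_k=M_k^{-1}$, except that $V_2=\Gamma^{\circ2}$ when $\Gamma$ is unknown. Put $k_0=2$ if $\Gamma$ is known, and $k_0=3$ otherwise. By Lemma \ref{herm},
\begin{equation}\label{sandwich}
M_k^{-1}\preceq V_k\preceq\Gamma^{\circ k}.
\end{equation}

\begin{theorem}\label{lower}
The efficient influence function of an index $\theta$ and its variance are
\begin{equation}\label{sigstar}
\psi_*=\psi-\sum_{k\ge k_0}a_k^\top W_k,\qquad \sigma_*^2=\sum_{k\ge1}a_k^\top V_ka_k .
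\end{equation}
The limit law of every regular estimator has variance at least $\sigma_*^2$. Every sequence of estimators $\tilde\theta_n$, regular or not, satisfies
\[
\sup_{\mathcal I}\ \liminf_{n\to\infty}\ \max_{(P_\eta)\in\mathcal I}\ n\,\E_{P_{1/\sqrt n}}\big(\tilde\theta_n-\theta(P_{1/\sqrt n})\big)^2\ \ge\ \sigma_*^2 .
\]
Here $\mathcal I$ runs over the finite sets of paths in the model that start at the true law and are differentiable in quadratic mean.
\end{theorem}

\begin{proof}
Take $v_i\in C_c^\infty(\mathbb R)$ and a symmetric matrix $B$ with zero diagonal, with $B=0$ if $\Gamma$ is known. For small $\eta$, let $P_\eta$ be the law of
\[
\Big(F_i^{-1}\circ\Phi\big(Y_i'+\eta v_i(Y_i')\big)\Big)_{i\le T},\qquad Y'\sim\mathcal N(0,\Gamma+\eta B).
\]
The maps applied to the $Y_i'$ are strictly increasing, so $P_\eta$ has continuous margins and a Gaussian copula.

The density of $(Y_i'+\eta v_i(Y_i'))_i$ is smooth in $\eta$ and is dominated by a multiple of a fixed Gaussian density. Its score is $O(1+|y|^2)$. The path is thus differentiable in quadratic mean \cite[Lemma 7.6]{vdv}, with score
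\[
Dv+q_B,\qquad q_B=\tfrac12\big(Y^\top\Omega B\Omega Y-\operatorname{tr}\Omega B\big).
\]

The margins satisfy Lemma \ref{rep}(b) with $b_i(y)=yv_i(y)-v_i'(y)$. By (\ref{ibp}), $\E(Dv\mid Y_i)=b_i(Y_i)$. Also $\E(q_B\mid Y_i)=B_{ii}(Y_i^2-1)/2=0$. Hence the derivative of $\theta$ along the path is $\E\,\psi(Y)(Dv+q_B)$.

These scores form a linear space. Let $\Pi$ be the orthogonal projection on its closure. In this situation, the convolution theorem and the local asymptotic minimax theorem \cite[Theorems 25.20 and 25.21]{vdv} give the two stated bounds with $\|\Pi\psi\|^2$ in place of $\sigma_*^2$.

It remains to compute $\Pi$. By (\ref{energy}), $D$ is continuous for the Sobolev norm. So the closure of the set of the $Dv$ is the closed span of the components of $S_1,S_2,\dots$. By Lemma \ref{herm}, the projection of $H_k$ on this span is $M_k^{-1}S_k$. This settles the case of a known $\Gamma$.

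If $\Gamma$ is unknown, we add the functions $q_B\in\mathcal H_2$. The $i$-th component of $\sqrt2S_2$ is $q_{B_i}$, where $B_i=e_ie_i^\top\Gamma+\Gamma e_ie_i^\top$ has diagonal $2e_i$. The $B_i$ and the symmetric matrices with zero diagonal span all symmetric matrices. We therefore obtain the whole of $\mathcal H_2$, while the other degrees are unaffected. In both cases $\Pi\psi=\psi_*$, and (\ref{sigstar}) follows.
\end{proof}

\noindent We now show that this bound is attained, with no smoothness assumption on the margins. Let $K=\lfloor\sqrt{\log n}\rfloor$ and $m=\lfloor n/\log n\rfloor$. Let $\hat a_k$ be the Hermite coefficients of the functions $\hat\psi_i$ computed from the first $m$ households. From the full sample, form the normal scores
\[
\hat Y_{ij}=\Phi^{-1}\Big(\frac{\text{rank of household $j$ at date $i$}}{n+1}\Big).
\]
Let $\hat\Gamma$ be their correlation matrix, or $\hat\Gamma=\Gamma$ if $\Gamma$ is known. Viewing $W_k$ as a function $W_k(y;\Gamma)$, define
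\[
\theta_n^*=\theta_n-\frac1n\sum_{j=1}^n\sum_{k=k_0}^K\hat a_k^\top W_k(\hat\Y_j;\hat\Gamma).
\]
This expression is defined with probability tending to one, and its value otherwise is immaterial.

\begin{theorem}\label{attain}
For every index, $\sqrt n(\theta_n^*-\theta)=n^{-1/2}\sum_j\psi_*(\Y_j)+o_P(1)$. In particular, $\theta_n^*$ is regular along the paths constructed above, with limit law $\mathcal N(0,\sigma_*^2)$.
\end{theorem}

\begin{proof}
Write $\xi_n\prec b_n$ when $\xi_n=O_P(n^\varepsilon b_n)$ for every $\varepsilon>0$.

\smallskip

\noindent\emph{Step 1: the normal scores.} Since $(\Phi^{-1})'(u)\le C/(u(1-u))$, the function $\Phi^{-1}(u)$ is a Lipschitz function of $\log(u/(1-u))$. At the $j$-th uniform order statistic, this logarithm has the law of $\log G_j-\log G'_{n+1-j}$, for gamma variables with the indicated shapes. Also $\E\log^2(G_j/j)\le C/j$. Therefore
\begin{equation}\label{scores}
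\E\sum_j|\hat\Y_j-\Y_j|^2=O(\log n).
\end{equation}
The Cauchy--Schwarz inequality then gives $\hat\Gamma-\Gamma\prec n^{-1/2}$.

\smallskip

\noindent\emph{Step 2: replacing $\hat\Y_j$ and $\hat\Gamma$.} We claim that
\begin{equation}\label{replace}
\max_{k_0\le k\le K}\Big|\sum_j\big(W_k(\hat\Y_j;\hat\Gamma)-W_k(\Y_j;\Gamma)\big)\Big|\prec1 .
\end{equation}
The absolute values of the coefficients of $h_k$ sum to at most $k^k$, and $M_k^{-1}\preceq2I$. So, on a fixed neighborhood of $\Gamma$, the same sum is at most $Ck^{k+C}$ for $W_k$ and for its derivatives of order at most two in $(y,\Gamma)$.

Since $(K\log n)^{CK}=n^{o(1)}$, these derivatives are $n^{o(1)}$ uniformly in $k\le K$ and $|y|\le\log n$. The same bound holds for their second moments, and for their conditional second moments given $Y_i$ when $|Y_i|\le\log n$. All the $|\Y_j|$ and $|\hat\Y_j|$ are at most $\log n$ with probability tending to one.

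Expand each term of (\ref{replace}) to the first order. By Step 1, the sum of the remainders is $\prec1$. The linear terms in the $i$-th coordinate add up to
\[
\sum_j\partial_iW_k(\Y_j;\Gamma)\,(\hat Y_{ij}-Y_{ij}).
\]
Given $Y_{i1},\dots,Y_{in}$, the second factors are constants, while the first factors are independent and centered by Lemma \ref{herm}. By (\ref{scores}), the conditional variances, summed over $k\le K$, are $\prec1$.

The linear term in $\hat\Gamma-\Gamma$ is present only if $\Gamma$ is unknown, and then $k\ge3$. Differentiate the identity $\E_\Gamma W_k(Y;\Gamma)=0$ in a symmetric direction $B$ with zero diagonal. This gives $\E\,\partial_BW_k=-\E W_kq_B=0$. Hence $\sum_j\partial_BW_k(\Y_j;\Gamma)\prec n^{1/2}$ uniformly in $k\le K$, and this term is $\prec 1$ as well. This proves (\ref{replace}).

As $\sum_k|\hat a_k|^2=O_P(1)$, the replacement changes $\sqrt n\,\theta_n^*$ by $o_P(1)$.

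\smallskip

\noindent\emph{Step 3: replacing $\hat a_k$.} By Lemma \ref{rep}(c), $\sum_k|\hat a_k-a_k|^2=o_P(1)$. The $W_k$ are mutually orthogonal, with covariances $\preceq TI$. Consider
\[
n^{-1/2}\sum_j\sum_{k=k_0}^K(\hat a_k-a_k)^\top W_k(\Y_j;\Gamma).
\]
Given the first $m$ households, the part $j>m$ is centered, with variance at most $T\sum_k|\hat a_k-a_k|^2$. The part $j\le m$ is $o_P(\sqrt{Km/n})$ by the Cauchy--Schwarz inequality. Both are $o_P(1)$. Lastly, the omitted degrees $k>K$ contribute a variance of at most $T\sum_{k>K}|a_k|^2\to0$.

With Lemma \ref{rep}(a), the representation follows. An estimator that is asymptotically linear with the efficient influence function is regular \cite[Lemma 25.23]{vdv}.
\end{proof}

\noindent We close this section with two formulas. The identity $(\Omega\Gamma)_{ii}=1$ reads $\Omega_{ii}=1+\sum_{j\ne i}\omega_{ij}r_{ij}$. Inserting it in (\ref{Mk}) gives, for $k\ge2$,
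\begin{equation}\label{edge}
a^\top M_ka=|a|^2+\frac1k\sum_{i<j}\omega_{ij}r_{ij}\big(a_i^2+a_j^2-2r_{ij}^{k-2}a_ia_j\big),\qquad a\in\mathbb R^T.
\end{equation}
If $T=2$ and $r_{12}=\rho$, the vectors $(1,\pm1)^\top$ are eigenvectors of both $\Gamma^{\circ k}$ and $M_k$. The products of the corresponding eigenvalues are
\begin{equation}\label{two}
g_k^\pm=\frac{1\pm\rho^k}{k}\Big(\frac{1\mp\rho^k}{1-\rho^2}+k-1\Big)=1+\frac1k\sum_{j=1}^{k-1}\big(\rho^{2j}\pm\rho^k\big).
\end{equation}

\section{Variation of the Gini Index under a neutral growth}\label{sec3}

\noindent In this section, $r_{ij}=\rho^{|i-j|}$ with $0\le\rho<1$, and $\theta=GI(F_T)-GI(F_1)$. We say that growth is \emph{neutral} when $F_T$ is a rescaling of $F_1$, that is, when the two Lorenz curves coincide. This is a property of the true law, and it is not known to the statistician. Let $\kappa_T$ be the supremum of the gain over $\rho$ and over all margins with neutral growth.

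\begin{theorem}\label{neutral}
In this setting,
\[
\kappa_2=1+\max_{\tau>0}e^{-\tau}\Big(\frac{\sinh\tau}{\tau}-1\Big)=1.117\ldots,
\]
and, as $T\to\infty$,
\[
\kappa_T=\alpha\sqrt T+O(1),\qquad \alpha=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}=0.638\ldots
\]
Both statements remain true if the supremum is restricted to bounded incomes.
\end{theorem}

\begin{proof}
Put $N=T-1$ and $d=e_T-e_1$. The function $\phi=\sum\phi_kh_k$ of (\ref{gini}) is the same at the first and the last date, so $a_k=\phi_kd$. By (\ref{sig}), (\ref{sandwich}), (\ref{sigstar}) and (\ref{dual}), the gain is at most $\sup_kg_k$, where
\[
g_k=\frac{d^\top\Gamma^{\circ k}d}{d^\top M_k^{-1}d}=2(1-\rho^{Nk})\min\{a^\top M_ka:\ d^\top a=1\}.
\]
We have $g_k=1$ if $k=1$ or $\rho=0$. Otherwise write $\rho^k=e^{-\tau}$. The only nonzero $\omega_{ij}$ with $i<j$ are $\omega_{i,i+1}=\rho/(1-\rho^2)$, so (\ref{edge}) becomes
\begin{multline}\label{ar}
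a^\top M_ka=|a|^2\\
+\frac{\rho^2}{k(1-\rho^2)}\sum_{i=1}^{N}\Big((1-\rho^{k-2})(a_i^2+a_{i+1}^2)+\rho^{k-2}(a_{i+1}-a_i)^2\Big).
\end{multline}
When $k\to\infty$ and $\rho^k\to e^{-\tau}$, the factor in front of the sum tends to $1/(2\tau)$. So $M_k$ has a limit $M_\infty\succeq I$, and $g_k$ has a limit $g_\infty(\tau)$.

\smallskip

\noindent\emph{Step 1: bounded incomes approach the gain $g_\infty(\tau)$.} Take a continuous income \textit{cdf} $F$ with bounded support. For $\nu>0$, set $\rho=e^{-\tau/\nu^2}$ and
\[
X_i=F^{-1}(\Phi(Y_i))+\exp\big(\nu\min(Y_i,3\nu)-3\nu^2/4\big),\qquad 1\le i\le T.
\]
These incomes are bounded and have a common continuous \textit{cdf}. The added term has mean at most $e^{-\nu^2/4}$. So, as $\nu\to\infty$, the mean and the Gini index tend to those of $F$.

The function $f_\nu(y)=e^{\nu y-\nu^2}$ has norm $1$ and mean $e^{-\nu^2/2}$. Its restriction to $y>3\nu$ has squared norm $1-\Phi(\nu)$. The added term is $e^{\nu^2/4}f_\nu(\min(Y_i,3\nu))$, so (\ref{gini}) shows that $\phi/\|\phi\|-f_\nu\to0$ in $L^2(\Phi)$.

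The squared Hermite coefficients of $f_\nu$ are the Poisson probabilities with mean $\nu^2$. Thus, under the weights $\phi_k^2/\|\phi\|^2$, the ratio $k/\nu^2$ tends to $1$ in probability. Since $d^\top V_kd\le d^\top\Gamma^{\circ k}d\le2$, we obtain
\[
\frac{\sigma^2}{\|\phi\|^2}\to2(1-e^{-N\tau}),\qquad \frac{\sigma_*^2}{\|\phi\|^2}\to d^\top M_\infty^{-1}d .
\]
Hence the gain tends to $g_\infty(\tau)$.

\smallskip

\noindent\emph{Step 2: two dates.} Here $g_k=g_k^-$. Pairing $j$ with $k-j$ in (\ref{two}) gives
\[
g_k=1+\frac1k\sum_{j=1}^{k-1}f(j/k),\qquad f(x)=e^{-\tau}\big(\cosh(\tau(1-2x))-1\big).
\]
The function $f$ is convex, so $f(j/k)/k$ is at most its integral over $[(j-\frac12)/k,(j+\frac12)/k]$. Since $f\ge0$, it follows that
\[
g_k\le1+\int_0^1f=1+e^{-\tau}\Big(\frac{\sinh\tau}{\tau}-1\Big)=g_\infty(\tau).
\]
With Step 1, this gives $\kappa_2$.

\smallskip

\noindent\emph{Step 3: many dates.} Put
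\[
Q(a)=|a|^2+\frac12\sum_{i=1}^N(a_i^2+a_{i+1}^2)+\frac1{2\tau}\sum_{i=1}^N(a_{i+1}-a_i)^2 .
\]
In (\ref{ar}) we have $\rho^2/(1-\rho^2)\le k/(2\tau)$ and $1-\rho^{k-2}\le\tau$. For the limit we use $1-e^{-\tau}\ge\tau e^{-\tau}$. These give
\begin{equation}\label{QQ}
a^\top M_ka\le Q(a),\qquad a^\top M_\infty a\ge e^{-\tau}Q(a).
\end{equation}
The minimizer of $Q$ under $a_T-a_1=1$ is unique, so by symmetry $a_T=-a_1=1/2$. At interior points it solves $a_{i+1}+a_{i-1}=(2+4\tau)a_i$. With $\sinh w=\sqrt\tau$, it is therefore
\[
a_{i+1}=\frac{\sinh((2i-N)w)}{2\sinh(Nw)},\qquad 0\le i\le N.
\]
Summation by parts gives
\[
\min Q=\frac34+\frac{a_T-a_{T-1}}{2\tau}=\frac14+\frac12\coth w\,\coth(Nw).
\]
Now $\coth^2w=1+1/\tau$ and $\max(1,1/x)\le\coth x\le1+1/x$. Hence
\[
\frac1{\sqrt\tau}\le2\min Q\le\frac12+\coth w+\frac{\coth^2w}{N}\le\frac1{\sqrt\tau}+\frac52+\frac1{N\tau}.
\]
By (\ref{QQ}), $g_k\le\alpha\sqrt N+7/2$ for all $k$ and $\rho$. Conversely, let $x_0$ be a maximizer in the definition of $\alpha$. Then
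\[
g_\infty(x_0/N)\ge e^{-x_0/N}\alpha\sqrt N\ge\alpha\sqrt N-\alpha x_0 .
\]
Step 1 completes the proof.
\end{proof}

\noindent Thus, with two dates, $\rho\ge0$ and neutral growth, even exact knowledge of the Gaussian copula reduces the asymptotic standard error of $\Delta GI$ by at most $1-\kappa_2^{-1/2}$, which is about $5.4\%$.

\section{Mutual influence with the poverty indices}\label{sec4}

\subsection{Signs of the partial correlations}

The partial correlation of $Y_i$ and $Y_j$, given the other coordinates, has the sign of $\omega_{ij}$. Let $G$ be a connected graph on the dates $\{1,\dots,T\}$, each edge carrying a sign $\epsilon_{ij}=\pm1$. We denote by $\mathcal C(G)$ the set of positive definite correlation matrices such that
\[
\epsilon_{ij}\omega_{ij}\ge0\ \text{ on the edges},\qquad \omega_{ij}=0\ \text{ for the other pairs } i\ne j.
\]
The graph is \emph{balanced} if every cycle has an even number of negative edges. By Harary's theorem \cite{har}, this holds exactly when the vertices can be given signs $\epsilon_i$ with $\epsilon_{ij}=\epsilon_i\epsilon_j$ on every edge.

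\medskip

\noindent Paths are balanced, which covers all Gaussian Markov chains. So is the complete graph with positive edges. It corresponds to the totally positive Gaussian laws, for which all the $r_{ij}$ are nonnegative \cite{kr}. An example is a common permanent component plus independent transitory shocks.

\medskip

\noindent Let $E$ be a diagonal matrix of signs. Replacing $\Gamma$ by $E\Gamma E$ conjugates both $\Gamma^{\circ k}$ and $M_k$ by $E^k$. The next two lemmas are therefore unaffected by such changes of signs.

\begin{lemma}\label{upper}
If $G$ is balanced and $\Gamma\in\mathcal C(G)$, then for every $k\ge1$,
\[
M_k^{-1}\preceq\Gamma^{\circ k}\preceq(2T-1)\,M_k^{-1}.
\]
\end{lemma}

\noindent The left inequality holds for every $\Gamma$ by (\ref{sandwich}), and for $k=2$ it is due to Styan \cite{sty}. The new part is the right inequality. Formula (\ref{foster}) in its proof is an analogue of Foster's identity for electrical networks \cite{fos}.

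\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$. After a change of signs, all $\omega_{ij}\ge0$, and so $0\le r_{ij}<1$ for $i\ne j$. Fix $a\in\mathbb R^T$ with
\[
a^\top(\Gamma^{\circ k})^{-1}a=\sup_b\big(2b^\top a-b^\top\Gamma^{\circ k}b\big)=1 .
\]
It is enough to show that $a^\top M_ka\le2T-1$. Since $\Gamma^{\circ k}\preceq TI$, we have $|a|^2\le T$.

Fix $i<j$, and write $r=r_{ij}$ and $u_\pm=(a_i\pm a_j)^2/2$. Restricting the supremum to vectors $b$ supported on $\{i,j\}$ gives
\[
\frac{u_+}{1+r^k}+\frac{u_-}{1-r^k}\le1 .
\]
Both $(1-r^{k-2})(1+r^k)$ and $(1+r^{k-2})(1-r^k)$ are at most $2(1-r^k)\le2k(1-r)$. Consequently
\[
a_i^2+a_j^2-2r^{k-2}a_ia_j=(1-r^{k-2})u_++(1+r^{k-2})u_-\le2k(1-r).
\]
Then (\ref{edge}) yields
\[
a^\top M_ka\le T+2\sum_{i<j}\omega_{ij}(1-r_{ij}).
\]
The individual $\omega_{ij}$ may be arbitrarily large, but
\begin{equation}\label{foster}
2\sum_{i<j}\omega_{ij}(1-r_{ij})=\sum_{i,j}\Omega_{ij}(r_{ij}-1)=T-\one^\top\Omega\one .
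\end{equation}
Finally, $1=(\one^\top e_1)^2\le(\one^\top\Omega\one)(e_1^\top\Gamma e_1)=\one^\top\Omega\one$. Hence $a^\top M_ka\le2T-1$.
\end{proof}

\begin{lemma}\label{constr}
There are matrices $\Gamma_\rho\in\mathcal C(G)$, $0<\rho<1$, such that for every date $t$ and every $k\ge3$,
\[
\limsup_{\rho\to1}\,(M_k^{-1})_{tt}\le\gamma_k:=
\begin{cases}
\dfrac{k}{1+(2T-1)(k-1)}&\text{if $G$ is balanced},\\[2ex]
0&\text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}
We first define a correlation matrix $\Gamma_0=\Omega_0^{-1}$ on a set of dates that we call the core. If $G$ is balanced, the core is a single vertex and $\Gamma_0=1$.

\smallskip

\noindent\emph{The core of an unbalanced graph.} Take a cycle of length $L\ge3$ with an odd number of negative edges. After relabelling and changing signs, its edges $(j,j+1)$, $1\le j<L$, are positive, and its edge $(L,1)$ is negative. Its signed adjacency matrix is $U+U^\top$, where $U$ is the shift on sequences satisfying $x_{j+L}=-x_j$. The eigenvalues of this matrix are $2\cos((2l+1)\pi/L)$, $0\le l<L$.

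The largest eigenvalue, $2\cos(\pi/L)$, is double. Its eigenvectors are the sequences $j\mapsto\langle z,u_j\rangle$, $z\in\mathbb R^2$, where
\[
u_j=(\cos(j\pi/L),\ \sin(j\pi/L)).
\]
The corresponding projection is $(2/L)\bar\Gamma$, with $\bar\Gamma=(\langle u_i,u_j\rangle)$. Put
\[
B_\rho=\big(2\cos(\pi/L)+1-\rho\big)I-U-U^\top .
\]
For $\rho<1$, this matrix is positive definite and commutes with $U$. So $B_\rho^{-1}$ has a constant diagonal, with value $\beta_\rho$, say. We take $\Omega_0=\beta_\rho B_\rho$, which has the required signs. As $\rho\to1$, we have $\beta_\rho\to\infty$, $\Gamma_0\to\bar\Gamma$ and
\[
\beta_\rho^{-1}\,\Omega_0\circ\Gamma_0^{\circ(k-1)}\to B_1\circ\bar\Gamma^{\circ(k-1)} .
\]

We claim that this limit is positive definite for $k\ge3$. Its quadratic form is
\[
\sum_{i,j}(B_1)_{ij}\big\langle a_iu_i^{\otimes(k-1)},\,a_ju_j^{\otimes(k-1)}\big\rangle .
\]
Suppose that it vanishes. Since $B_1\succeq0$, each coordinate of $j\mapsto a_ju_j^{\otimes(k-1)}$ lies in $\ker B_1$, and so is a linear function of $u_j$.

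Any three of the $u_j$ are pairwise non-parallel. They thus satisfy a relation $\sum w_ju_j=0$ with three nonzero coefficients, whence $\sum w_ja_ju_j^{\otimes(k-1)}=0$. But these three tensors are linearly independent: as $k-1\ge2$, some homogeneous polynomial of degree $k-1$ vanishes at any two of the vectors and not at the third. So $a=0$, which proves the claim. It follows that
\begin{equation}\label{blow}
\lambda_{\min}\big(\Omega_0\circ\Gamma_0^{\circ(k-1)}\big)\to\infty\qquad\text{as }\rho\to1 .
\end{equation}

\smallskip

\noindent\emph{Extension to all dates.} In both cases, give each vertex $i$ outside the core a neighbor $i'$ that is closer to the core. Set
\[
Y_i=\epsilon_{ii'}\rho\,Y_{i'}+\sqrt{1-\rho^2}\,N_i,
\]
with new independent standard normal variables $N_i$. The resulting correlation matrix $\Gamma_\rho$ satisfies
\[
y^\top\Omega y=y_0^\top\Omega_0y_0+\sum_{i\notin\mathrm{core}}\frac{(y_i-\epsilon_{ii'}\rho y_{i'})^2}{1-\rho^2},
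\]
where the subscript $0$ on a vector denotes its restriction to the core. Hence $\Gamma_\rho\in\mathcal C(G)$, and
\begin{multline}\label{tree}
k\,a^\top M_ka=a_0^\top\big(\Omega_0\circ\Gamma_0^{\circ(k-1)}\big)a_0+(k-1)|a|^2\\
+\sum_{i\notin\mathrm{core}}\Big(\frac{(a_i-(\epsilon_{ii'}\rho)^ka_{i'})^2}{1-\rho^2}+\frac{\rho^2-\rho^{2k}}{1-\rho^2}\,a_{i'}^2\Big).
\end{multline}
All these terms are nonnegative.

By (\ref{dual}), $1/(M_k^{-1})_{tt}$ is the minimum of $a^\top M_ka$ under $a_t=1$. Consider any sequence $\rho\to1$ along which this minimum is bounded. The minimizers are then bounded. By (\ref{tree}), each of their limit points satisfies $|a_i|=|a_{i'}|$ outside the core.

If $G$ is unbalanced, (\ref{blow}) also forces $a_0=0$. Then $a=0$, contradicting $a_t=1$. So the minimum tends to infinity.

If $G$ is balanced, every limit point has all $|a_i|=1$. Since $(\rho^2-\rho^{2k})/(1-\rho^2)\to k-1$, the lower limit of (\ref{tree}) is at least
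\[
1+(k-1)T+(k-1)(T-1)=1+(2T-1)(k-1).
\]
This proves the lemma.
\end{proof}

\subsection{The sharp bound}

Fix two dates $s<t$ and a poverty index $J$. Let $\Sigma$ be the asymptotic covariance matrix of the empirical pair $(\Delta J_n,\Delta GI_n)$, and $\Sigma_*$ that of the efficient pair given by Theorem \ref{attain}. Put
\[
\kappa(G)=2T-1\ \text{ if $G$ is balanced},\qquad \kappa(G)=+\infty\ \text{ otherwise}.
\]
For $0<p<1$, let $F_t^{(p)}$ be the \textit{cdf} with quantile function
\[
F_t^{-1}(u)+p^{-3/4}\,1_{(u>1-p)} .
\]
It is continuous, and has bounded support if $F_t$ does. The added income has mean $p^{1/4}$, so the mean and the Gini index tend to those of $F_t$ as $p\to0$. For $p<1-F_t(Z)$, the poverty index and its influence function are unchanged.

\begin{theorem}\label{main}
Let $G$ be a connected signed graph on the $T$ dates.

\noindent\textup{(a)} If $G$ is balanced and $\Gamma\in\mathcal C(G)$, then for all margins in the model and every index,
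\[
\frac{\sigma^2}{2T-1}\le\sigma_*^2\le\sigma^2 .
\]
In particular, $\Sigma/(2T-1)\preceq\Sigma_*\preceq\Sigma$.

\noindent\textup{(b)} Start from any margins in the model and replace $F_t$ by $F_t^{(p)}$. Then, for $\theta=\Delta GI$,
\[
\lim_{p\to0}\ \sup_{\Gamma\in\mathcal C(G)}\ \frac{\sigma^2}{\sigma_*^2}=\kappa(G).
\]
The same holds for $\theta=R$, provided that the initial margins satisfy $\Delta J\neq0$ and $\Delta GI\neq0$.
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{upper} and (\ref{sandwich}) to each term of (\ref{sig}) and (\ref{sigstar}). The matrix inequality follows because every linear combination of $\Delta J$ and $\Delta GI$ is an index.

(b) Define
\[
\xi_p(y)=\frac{1_{(\Phi(y)>1-p)}-p}{\sqrt{p(1-p)}}=\sum_{k\ge1}\xi_{p,k}h_k(y),\qquad \sum_k\xi_{p,k}^2=1 .
\]
For each fixed $k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{escape}
\xi_{p,k}^2\le\frac1{1-p}\int_{\Phi>1-p}h_k^2\,d\Phi\to0\qquad\text{as }p\to0 .
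\end{equation}
By (\ref{gini}), the influence function of $\Delta GI$ has the form
\[
\psi=b_p\,\xi_p(Y_t)+\chi,\qquad |b_p|\to\infty,\qquad\|\chi\|\le C .
\]
Here $b_p$ is of order $p^{-1/4}$ and does not depend on $\Gamma$. For small $p$, the constant $C$ depends neither on $p$ nor on $\Gamma$, because $\chi$ is a sum of functions of single coordinates with bounded norms.

The influence function of $R$ is
\[
\frac{\psi^{\Delta J}}{\Delta GI}-\frac{\Delta J}{(\Delta GI)^2}\,\psi^{\Delta GI}.
\]
It has the same form, since both coefficients have finite nonzero limits.

Let $\Pi$ be the projection from the proof of Theorem \ref{lower}. For small $p$,
\[
\frac{\sigma_*}{\sigma}=\frac{\|\Pi\psi\|}{\|\psi\|}\le\frac{|b_p|\,\|\Pi\xi_p(Y_t)\|+C}{|b_p|-C},\qquad
\|\Pi\xi_p(Y_t)\|^2=\sum_k\xi_{p,k}^2(V_k)_{tt}.
\]
We have $(V_k)_{tt}\le1$ by (\ref{sandwich}). So Lemma \ref{constr} and Fatou's lemma give
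\[
\inf_{\Gamma\in\mathcal C(G)}\|\Pi\xi_p(Y_t)\|^2\le\xi_{p,1}^2+\xi_{p,2}^2+\sum_{k\ge3}\gamma_k\,\xi_{p,k}^2 .
\]
By (\ref{escape}), the right side tends to $\lim_k\gamma_k=1/\kappa(G)$ as $p\to0$. The lower limit in (b) is therefore at least $\kappa(G)$. Part (a) gives the reverse inequality in the balanced case.
\end{proof}

\noindent We finally return to the two-date setting of \cite{mlk}.

\begin{corollary}
Let $T=2$, and let the copula be Gaussian with $0<|\rho|<1$. Every index with $\sigma>0$ satisfies
\[
\tfrac13\,\sigma^2\le\sigma_*^2<\sigma^2 .
\]
As a bound valid for all $\rho$, the constant $1/3$ cannot be increased for $\Delta GI$ or for $R$, even for bounded incomes.
\end{corollary}

\begin{proof}
A single edge is balanced, so Theorem \ref{main} gives everything except the strict inequality. For $k\ge3$, the inequality of arithmetic and geometric means gives $\sum_{j=1}^{k-1}\rho^{2j}>(k-1)|\rho|^k$. By (\ref{two}), the matrix $\Gamma^{\circ k}-V_k$ is then positive definite.

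If $\sigma_*=\sigma$, it follows that each $\psi_i$ is a polynomial of degree at most two. But (\ref{lam}) shows that $\psi_i(y)$ is bounded as $y\to-\infty$. So $\psi_i$ is constant, hence zero, and $\sigma=0$.
\end{proof}

\section{Final Comments}\label{sec5}

\noindent The constants of Theorems \ref{neutral} and \ref{main} are the same for a known and for an entirely unknown $\Gamma$. Partial knowledge, such as a parametric form for $\Gamma$, therefore does not change them.

\medskip

\noindent Positive \emph{ordinary} correlations are not enough to bound the gain. Take $T=3$, $u_j=(\cos j\vartheta,\sin j\vartheta)$ with $0<\vartheta<\pi/4$, and $\Gamma=\rho\,(\langle u_i,u_j\rangle)+(1-\rho)I$. All the $r_{ij}$ are positive. As $\rho\to1$, the matrix $(1-\rho)\Omega$ tends to an orthogonal projection whose kernel consists of the linear functions of $u_j$. The proof of (\ref{blow}) applies with this projection in place of $B_1$. The proof of Theorem \ref{main}(b) then shows that the gain is unbounded on this family.

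\medskip

\noindent The results concern first-order asymptotics, with the law and $T$ fixed while $n\to\infty$. Our extremal examples combine a nearly singular $\Gamma$ with a small group of very high incomes, and the gain for a given population, computed from (\ref{sig}) and (\ref{sigstar}), may be much smaller. The proof of consistency of $\theta_n^*$ uses the Gaussian copula, whereas $\theta_n$ needs no such assumption. We have not determined the sharp constants for other families of copulas.

\end{document}
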